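# Focused No Free Lunch Theorems for Weighted MAX-k-SAT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A focused set is a set of functions over which given search algorithms produce the same collection of traces. We prove that focused sets of constant size exist inside weighted MAX-$k$-SAT on $n$ variables, for fixed $k$ and polynomial budgets. The random seeds of the algorithms are drawn once and then held fixed. The functions we construct depend on the seeds, and the results hold with high probability over the seeds.

Let $D=\Theta(n^k)$ be the dimension of the problem class. Suppose $r$ algorithms mutate every point they evaluate at a rate between $K\ln n/n$ and $1/2$, for a suitable $K=K(k,\varepsilon)$. Then for up to $(1-\varepsilon)D/r$ steps, any benchmark is completed to a focused set by $r-1$ MAX-$k$-SAT functions. The bound $D/r$ is sharp for sets of this size. For unbiased algorithms that do not evaluate points whose values can be deduced, $2r-2$ functions suffice for $o(n^{(k-1)/2})$ steps, and this exponent is within one of the best possible. The same number suffices for $n^c$ steps of non-repeating randomized hill climbers and the (1+1) EA, for integer $c$ and $k\ge 18c+6$. With clauses of width $2k+1$, the new functions can also be given the same optimal value as the benchmark.

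**Keywords:** No Free Lunch, focused sets, MAX-SAT, Walsh polynomials

## 1. INTRODUCTION

Suppose algorithm $A$ beats algorithm $B$ on a MAX-SAT instance. The Focused No Free Lunch results of Whitley and Rowe [19] show that this advantage is paid back on some other set of functions, which can be small. They do not show that those functions are MAX-SAT instances, so someone who only wants to solve MAX-SAT can disregard them.

This paper shows that, for broad classes of algorithms, the advantage is paid back exactly, step by step, on one or two weighted MAX-$k$-SAT instances. As in [19], we compare deterministic runs limited to $m$ steps. A randomized algorithm is made deterministic by fixing its seed, and our theorems hold for all but a vanishing fraction of seeds.

The table summarizes the results for $r$ algorithms. Here $D=\sum_{j\le k}\binom nj$, and the size of the set includes the benchmark.

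| Algorithms | Budget $m$ | Size | Theorem |
|---|---|---|---|
| Any, if each point is mutated at a rate in $[K\ln n/n,\,1/2]$ | $(1-\varepsilon)D/r$ | $r$ | 1 |
| Any, if each point has $k$ random bits flipped | $o(n^{k/2})$ | $r$ | 1 |
| Unbiased and non-redundant | $o(n^{(k-1)/2})$ | $2r-1$ | 3 |
| Non-repeating randomized hill climbers and (1+1) EA, $k\ge18c+6$ | $n^c$ | $2r-1$ | 5 |

For two algorithms on MAX-3-SAT, the first row allows almost $n^3/12$ evaluations. Theorem 2 shows that this row is sharp. Theorem 4 shows that the third row fails at budget $O(n^{\lceil k/2\rceil})$. Theorem 6 preserves the optimal value, using clauses of width $2k+1$.

### 1.1 Background

Wolpert and Macready [20] proved that all non-repeating algorithms tie over the set of all functions. Schumacher, Vose and Whitley [17] showed that the sets over which all algorithms tie are exactly those closed under permutation. Igel and Toussaint [8], Streeter [18] and Koehler [10] then showed that many structured problem classes are not closed under permutation.

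Whitley and Rowe [19] replied that specific algorithms can tie over much smaller sets. Their Lemma 4 is our starting point: if two runs do not conflict at any point of the domain, a second function exchanges the two traces. The theory was developed further in [16], [5] and [9]. The Almost No Free Lunch theorem of Droste, Jansen and Wegener [4] gives simple functions on which one algorithm fails, but it gives neither a tie nor bounded clause width.

McDermott [13, Section 2.4] identifies what is missing. Focused results do not show that the compensating functions are problems of interest, and he knew of no example where this had been shown. We address this gap by placing them in a standard NP-hard class.

Our tools concern low-degree polynomials on the cube. The closure operator below, and the use of leading monomials to bound it, follow Nie and Wang [14]. Abbe, Shpilka and Wigderson [1] proved that $(1-o(1))D$ uniformly random points impose independent conditions on such polynomials; see also Luh [12]. We need independence for points that are chosen adaptively and lie close together.

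### 1.2 A MAX-2-SAT Example

Let $f$ be ONEMAX on four bits, and let
$$g=f+2[\bar x_1\vee\bar x_2]+2[x_2\vee\bar x_4]-3,$$
where a bracket is 1 if the clause is satisfied and 0 otherwise. Consider two algorithms that follow fixed paths.

| | Path | Trace on $f$ | Trace on $g$ |
|---|---|---|---|
| $A$ | 0000, 1000, 1100, 1110 | 0, 1, 2, 3 | 1, 2, 1, 2 |
| $B$ | 0001, 0011, 0100, 0101 | 1, 2, 1, 2 | 0, 1, 2, 3 |

Two clauses and a constant have exchanged the traces, so $\{f,g\}$ is a focused set.

Disjoint paths are not enough to let us assign values freely, however. Every MAX-2-SAT function has the same sum over the even and the odd corners of a three-dimensional subcube. Two runs can therefore constrain each other without sharing a point, and a run can constrain itself. The proofs below control these hidden interactions.

## 2. FOCUSED NO FREE LUNCH FOR MAX-k-SAT

Let $X=\{0,1\}^n$. We identify a string with the set of its one bits, and write $\oplus$ for exclusive-or and $d$ for Hamming distance. Asymptotic statements are for $n\to\infty$, with $k\ge1$ and $r\ge2$ fixed.

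Let $\mathcal M_k$ be the space of real functions on $X$ spanned by the monomials $x^I=\prod_{i\in I}x_i$ with $|I|\le k$. It has dimension $D$. A monomial is one minus the indicator of a clause. A negative clause weight can be removed at the cost of a constant, since exactly one of the $2^w$ clauses on $w$ given variables is violated. So $\mathcal M_k$ consists of the weighted MAX-$k$-SAT objectives with an additive constant. It contains ONEMAX and the NK-landscapes whose subfunctions have at most $k$ inputs.

The space $\mathcal M_k$ is invariant under the group $\Gamma$ generated by coordinate permutations and translations $x\mapsto x\oplus a$. We order subsets of coordinates by size and then lexicographically. The *leading set* of a polynomial is the largest set with a nonzero coefficient.

### 2.1 Independent Samples

An algorithm $A$ with a fixed seed can be *fed* any sequence of values $y\in\mathbb R^m$. It then visits a list of points $A[y]=(x_1,\dots,x_m)$, where $x_t$ depends only on the seed and $y_1,\dots,y_{t-1}$. The *trace* $\mathrm{tr}_A(g)$ is the unique $y$ with $g(x_t)=y_t$ for all $t$. Different algorithms have independent seeds, and each algorithm uses the same seed on every function. The benchmark $f$ is chosen before the seeds.

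**DEFINITION 1.** *A finite set $F$ of functions is* focused *for $A_1,\dots,A_r$ if the multiset $\{\mathrm{tr}_{A_i}(g):g\in F\}$ is the same for every $i$. We say that $f$ has $s$* companions *in $\mathcal M_k$ if some focused set consists of $f$ and $s$ other functions from $\mathcal M_k$.*

Over a focused set, the algorithms tie on every performance measure computed from traces. Companions need not be permutations of $f$. In our positive results $f$ is arbitrary, and when $f\in\mathcal M_k$ the whole set lies in $\mathcal M_k$.

**DEFINITION 2.** *The* closure $\mathrm{cl}_k(S)$ *is the set of common zeros of all members of $\mathcal M_k$ that vanish on $S$. A list of points is* $k$-independent *if no entry lies in the closure of the preceding entries.*

The closure consists of the points whose values can be deduced from the values on $S$. A list is $k$-independent exactly when evaluation at its entries gives linearly independent functionals on $\mathcal M_k$. Hence the order of the list is irrelevant, and a $k$-independent subset of $\mathrm{cl}_k(S)$ has at most $|S|$ points.

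**LEMMA 1.** *Suppose $rm<D$ and the concatenation of $A_1[y^1],\dots,A_r[y^r]$ is $k$-independent. Then infinitely many $g\in\mathcal M_k$ satisfy $\mathrm{tr}_{A_i}(g)=y^i$ for all $i$. They can be chosen to differ from any given $g_0\in\mathcal M_k$ in at most $rm+1$ monomials.*

**PROOF.** Require $g$ to take the value $y^i_t$ at the $t$-th point of $A_i[y^i]$. These are $rm$ independent linear equations in the coefficients of $g-g_0$. Keep $rm$ independent columns and one further column, and set the other coefficients to zero. The solutions form a line. By induction on $t$, each solution has the required traces. □

Thus a companion of a MAX-$k$-SAT benchmark is the benchmark plus $O(rm)$ weighted clauses and a constant. For rational data, Gaussian elimination finds it from the runs in polynomial time.

### 2.2 Mutation Algorithms

**DEFINITION 3.** *In a* mutation algorithm, *the $t$-th point evaluated is $u_t\oplus\xi_t$. The masks $\xi_t$ are part of the seed, and are independent of each other and of the rest of the seed. The point $u_t$ is an arbitrary function of the earlier values, the earlier masks and the rest of the seed.*

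Populations, selection, crossover and model building are all unrestricted. Random search is the case of uniform masks. We first show that a mutated point rarely has a deducible value.

**LEMMA 2.** *Let $S\subseteq X$ and $u\in X$.*

*(a) Suppose $|S|\le\alpha\binom nk$ with $0<\alpha<1$, and $\xi$ contains each coordinate independently with probability $p\le1/2$. Then*
$$\Pr[u\oplus\xi\in\mathrm{cl}_k(S)]\le\alpha^{-1}\exp\!\big(-pn(1-\alpha^{1/k})\big).$$

*(b) If the law of $\xi$ is invariant under coordinate permutations, then*
$$\Pr\big[u\oplus\xi\in\mathrm{cl}_k(S)\text{ and }k\le|\xi|\le n-k\big]\le|S|\Big/\binom nk .$$

**PROOF.** By translation, assume $u=0$.

(a) The members of $\mathcal M_k$ that vanish on $S$ form a space of dimension at least $D-|S|$, so they have at least that many distinct leading sets. Let $\Delta$ be the family of sets containing none of these leading sets. It is closed under taking subsets and has at most $|S|$ members of size $k$.

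Fix a set $J$ of coordinates and let $Z_J=\{z\in\mathrm{cl}_k(S):z\subseteq J\}$. The monomials $x^I$ with $I\subseteq J$ span the functions on $Z_J$, and all other monomials vanish there. Suppose $I$ contains the leading set $L$ of some $q\in\mathcal M_k$ vanishing on $S$. Then $x^{I\setminus L}q$ vanishes on $Z_J$ and has leading set $I$. So on $Z_J$, the monomial $x^I$ is a combination of smaller monomials. By induction, the monomials with $I\in\Delta$ and $I\subseteq J$ already span. Therefore
$$|Z_J|\le|\{I\in\Delta:I\subseteq J\}|.$$

We can generate $\xi$ by putting each coordinate in $J$ with probability $2p$ and then taking a uniform subset of $J$. It follows that $\Pr[\xi\in\mathrm{cl}_k(S)]\le\Pr[\xi\in\Delta]$.

Bollobás and Thomason [3] proved that if a family closed under subsets contains at most a fraction $\alpha$ of the $k$-sets, then it contains at most a fraction $\alpha^{w/k}$ of the $w$-sets for each $w\ge k$. The weaker bound $\alpha^{w/k-1}$ holds for all $w$. Hence
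$$\Pr[\xi\in\Delta]\le\alpha^{-1}\,\mathbb E\,\alpha^{|\xi|/k}=\alpha^{-1}\big(1-p+p\alpha^{1/k}\big)^n,$$
which gives (a).

(b) Condition on $|\xi|=w$, where $k\le w\le n-k$. By Gottlieb's theorem [7], the inclusion matrix of $k$-sets against $w$-sets has real rank $\binom nk$. So there is a $k$-independent family $B$ of $\binom nk$ strings of weight $w$. Every image of $B$ under a coordinate permutation has at most $|S|$ members in $\mathrm{cl}_k(S)$. Averaging over permutations gives (b). □

**THEOREM 1.** *Let $A_1,\dots,A_r$ be mutation algorithms, let $f:X\to\mathbb R$, and let $rm\le\alpha\binom nk$ with $0<\alpha<1$. Then $f$ has $r-1$ companions in $\mathcal M_k$, except with probability at most*

*(a) $r\binom nk\exp(-pn(1-\alpha^{1/k}))$, if every mask flips bits independently at a rate in $[p,1/2]$;*

*(b) $r^3m^2/\binom nk$, if every mask has a permutation-invariant law and flips between $k$ and $n-k$ bits.*

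**PROOF.** Let $y^i=\mathrm{tr}_{A_i}(f)$, with indices modulo $r$. For a shift $s\in\{1,\dots,r-1\}$, feed $y^{i+s}$ to $A_i$ for every $i$. List the resulting $rm$ points by step $t$, and within a step by $i$.

Condition on all parts of the seeds other than the masks. The first $t-1$ values of every $y^i$ depend only on masks from steps before $t$. So the mask used by $A_i$ at step $t$ is independent of the point it mutates and of all earlier points in the list. Lemma 2 therefore bounds the probability that the new point is in the closure of the earlier ones.

A union bound over the $r-1$ shifts and $rm$ points shows that all the lists are $k$-independent, except with the stated probability. Lemma 1 then gives $g_1,\dots,g_{r-1}\in\mathcal M_k$, distinct from each other and from $f$, with $\mathrm{tr}_{A_i}(g_s)=y^{i+s}$. Over $\{f,g_1,\dots,g_{r-1}\}$, every algorithm produces the traces $y^1,\dots,y^r$. □

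In (a), the failure probability is at most $r/n$ when $p\ge K\ln n/n$ with $K=(k+1)/(1-\alpha^{1/k})$. Since $\binom nk=(1-o(1))D$, this covers every budget up to $(1-\varepsilon)D/r$.

#### 2.2.1 The Limit on the Budget

In the next theorem, random search samples with replacement.

**THEOREM 2.** *Let $f\in\mathcal M_k$ be nonconstant.*

*(a) Fix $\varepsilon>0$, and take $r$ random searches with $rm\ge(1+\varepsilon)D$. With probability $1-o(1)$, no focused set $F\subseteq\mathcal M_k$ with $|F|\le r$ contains $f$.*

*(b) Let $A$ be any algorithm, let $B$ be random search, and let $m\ge D$. The probability that $f$ lies in any focused set $F\subseteq\mathcal M_k$ is at most $(1-2^{-k})^{m-D}$.*

**PROOF.** A nonzero member of $\mathcal M_k$ stays nonzero however we fix the variables outside its leading set. So it is nonzero on at least a fraction $2^{-k}$ of $X$. In particular, $f$ takes any given value at a uniform point with probability at most $\theta=1-2^{-k}$.

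(a) Let $t_0=\lceil(1+\varepsilon/2)D/r\rceil$, and choose $\alpha<1$ with $2^k(1-\alpha)<\varepsilon/4$. Consider the $rt_0$ points of the first $t_0$ steps. By Lemma 2(a), the first $\lfloor\alpha\binom nk\rfloor$ of them are $k$-independent with probability $1-o(1)$. At least $\varepsilon D/2$ points remain. Each raises the rank of the evaluation functionals with probability at least $2^{-k}$, until the rank is $D$. So with probability $1-o(1)$, a member of $\mathcal M_k$ is determined by its values at these points.

Also with probability $1-o(1)$, the traces $y^1,\dots,y^r$ on $f$ are distinct. If $F$ exists, it then has exactly $r$ members, and each algorithm produces each $y^i$ once. Any $g\ne f$ in $F$ satisfies $\mathrm{tr}_{A_i}(g)=y^{\sigma(i)}$ for some map $\sigma$ without fixed points.

Given $\sigma$, the first $t_0$ steps leave at most one candidate for $g$. At each later step, the value of $g$ at the point of $A_1$ must equal the value of $f$ at the independent point of $A_{\sigma(1)}$. The total probability of this is at most $r^r\theta^{m-t_0}=o(1)$.

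(b) If $F$ exists, then $y=\mathrm{tr}_B(f)$ is a trace of $A$ on a member of $\mathcal M_k$. Fix the seed of $A$ and feed it $y$. On at least $m-D$ steps, its point lies in the closure of its earlier points. Whether step $t$ is such a step, and which value is then forced, depend only on $y_1,\dots,y_{t-1}$. The independent value $y_t$ equals the forced value with probability at most $\theta$. □

### 2.3 Unbiased Algorithms

We now drop the requirement of fresh randomness at every step.

**DEFINITION 4.** *An algorithm $A$ is* unbiased *if, for every $y$, the law of $A[y]$ is invariant under $\Gamma$. It has* redundancy at most $\rho$ *if, for every $y$, the list $A[y]$ is $k$-independent with probability at least $1-\rho$.*

Unbiased algorithms in the sense of Lehre and Witt [11], of any arity, have this invariance. So does any algorithm run through a uniformly random element of $\Gamma$.

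For $k=n$, zero redundancy is the usual assumption that points are not repeated. Some such assumption is needed. If $A$ begins by listing a $(k+1)$-dimensional subcube, all its traces on $\mathcal M_k$ obey a linear identity, and it cannot reproduce a trace that violates it.

The main lemma is a birthday bound for linear dependence. It makes no assumption about the shapes of the two samples.

**LEMMA 3.** *Let $S$ and $T$ be $k$-independent lists, and let $\gamma$ be uniform in $\Gamma$. The concatenation of $\gamma S$ and $T$ is $k$-independent, except with probability at most $c_k|S||T|/n^{k-1}$, where $c_k=(k+1)k^{2k}$.*

**PROOF.** We use the orthonormal Walsh basis $\chi_I(x)=(-1)^{|I\cap x|}$, and take leading sets in this basis. Let $W_j$ be the span of the $\chi_I$ with $|I|=j$. Let $\pi_a$ delete all Walsh terms of order greater than $a$. Put
$$U(S)=\{\pi_kw:\ w\text{ is a function supported on }S\}.$$
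The members of $U(S)$ represent the linear combinations of evaluations on $S$. So the concatenation is $k$-independent if $U(\gamma S)\cap U(T)=\{0\}$.

For $0\le j\le k$, let $U_j(S)\subseteq W_j$ consist of the order-$j$ parts of those members of $U(S)$ that have degree at most $j$. A nonzero member of $U(\gamma S)\cap U(T)$ of degree $j$ gives a nonzero member of $\gamma U_j(S)\cap U_j(T)$. We bound the probability of this for each $j$.

*Averaging.* Let $\Pi$ and $\Pi'$ be the orthogonal projections of $W_j$ onto $U_j(S)$ and $U_j(T)$. Averaging $\gamma\Pi\gamma^{-1}$ over translations removes its off-diagonal entries. Averaging over permutations then makes its diagonal constant. Hence
$$\mathbb E\,\mathrm{Tr}(\gamma\Pi\gamma^{-1}\Pi')=\frac{\dim U_j(S)\,\dim U_j(T)}{\binom nj}.\tag{1}$$
This matrix trace is nonnegative, and it is at least 1 when the two subspaces share a nonzero vector. So (1) bounds the probability that they do.

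*Dimensions.* For small $j$ the denominator in (1) is small, so we must show that $U_j(S)$ is small too. We extend the argument behind Rao's bound for orthogonal arrays [15]. Let $h=\lfloor(k-j)/2\rfloor$. We claim that
$$\frac{\dim U_j(S)}{\binom nj}\le\frac{|S|}{\binom n{j+h}}.\tag{2}$$

Let $u=\pi_kw$ have degree $j$, with $w$ supported on $S$, and let $|B|=h$. All terms of $w-u$ have order greater than $k$. So all terms of $\chi_B(w-u)$ have order greater than $k-h\ge j+h$. Since $\chi_Bu$ has degree at most $j+h$,
$$\chi_Bu=\pi_{j+h}(\chi_Bw).$$
The function $\chi_Bw$ is supported on $S$. Thus all these products $\chi_Bu$ lie in one space of dimension at most $|S|$.

The functions $u$ have $\dim U_j(S)$ distinct leading sets, each of size $j$. If $u$ has leading set $I$ and $B$ is disjoint from $I$, then $\chi_Bu$ has leading set $I\cup B$. Functions with distinct leading sets are linearly independent. So at most $|S|$ sets of size $j+h$ contain one of the sets $I$. By double counting, the number of such sets is at least
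$$\dim U_j(S)\,\frac{\binom{n-j}h}{\binom{j+h}j}=\dim U_j(S)\,\frac{\binom n{j+h}}{\binom nj}.$$
This proves (2).

*Conclusion.* Apply (2) to both $S$ and $T$, and use $\binom na\ge(n/k)^a$ for $a\le k$. Then (1) is at most
$$|S||T|\,\frac{\binom nj}{\binom n{j+h}^2}\le|S||T|\,\frac{k^{2k}}{n^{j+2h}}.$$
Since $j+2h\ge k-1$, summing over $j$ completes the proof. □

Lemma 3 does not justify a direct exchange of traces. If each algorithm is fed the other's trace, then both samples depend on both seeds. We avoid this circularity by passing through a neutral trace, which plays the role of the fully undetermined trace in [19, Section 2.5].

**THEOREM 3.** *Let $A_1,\dots,A_r$ be unbiased algorithms with redundancy at most $\rho$, let $rm<D$, and let $f:X\to\mathbb R$. Then $f$ has $2r-2$ companions in $\mathcal M_k$, except with probability at most*
$$2r^2\big(\rho+c_k\,r\,m^2/n^{k-1}\big).$$

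**PROOF.** For $1\le i\le r$, let $y^i=\mathrm{tr}_{A_i}(f)$. For every other integer $i$, let $y^i$ be the constant sequence $z$ with entries $f(0\cdots0)$. For each shift $s\in\{\pm1,\dots,\pm(r-1)\}$, consider the lists $S_i=A_i[y^{i+s}]$.

Suppose $s>0$. Add the lists in the order $S_r,\dots,S_1$. When adding $S_i$, condition on the seeds of $A_{i+1},\dots,A_r$. This fixes $y^{i+s}$ and all the lists already added, and leaves the law of $S_i$ invariant under $\Gamma$. By Definition 4 and Lemma 3, independence first fails at this stage with probability at most $\rho+c_krm^2/n^{k-1}$. For $s<0$, use the opposite order.

A union bound shows that all $2r-2$ concatenations are $k$-independent, except with the stated probability. Lemma 1 gives functions $g_s$, distinct from each other and from $f$, with $\mathrm{tr}_{A_i}(g_s)=y^{i+s}$. Over these functions and $f$, every algorithm produces $y^1,\dots,y^r$ together with $r-1$ copies of $z$. □

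#### 2.3.1 Permutation Cycles

At a somewhat larger budget, the permutation cycles studied in [19] reappear. They now act on Walsh coefficients.

**THEOREM 4.** *There is an unbiased algorithm with redundancy zero and budget $m=O(n^{\lceil k/2\rceil})$ with the following property. For two independently seeded copies of it, with probability $1-o(1)$, every focused set $F\subseteq\mathcal M_k$ containing $f(x)=\sum_i i\,x_i$ has at least $n^{(1/2-o(1))\ln n}$ members.*

**PROOF.** There is a multiset $\Omega$ of $O(n^{\lfloor(k+1)/2\rfloor})$ strings on which any $k+1$ coordinates are jointly uniform [2]. For $g\in\mathcal M_k$, let $v(g)$ be the vector of its first-order Walsh coefficients. The $i$-th entry is the average of $g\chi_{\{i\}}$ over $\Omega$, because this product has degree at most $k+1$.

Let $S$ be a maximal $k$-independent list from $\Omega$. Then $\Omega\subseteq\mathrm{cl}_k(S)$, so a fixed linear map $L$ computes $v(g)$ from the values of $g$ on $S$.

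The algorithm draws $\gamma$ uniformly from $\Gamma$ and evaluates $\gamma S$. Applying $L$ to its trace on $g$ gives $v(g\circ\gamma)=M_\gamma v(g)$, where $M_\gamma$ is a uniformly random signed permutation matrix. If $F$ is focused for the seeds $\gamma$ and $\gamma'$, then $\{v(g):g\in F\}$ is invariant under $M_\gamma^{-1}M_{\gamma'}$.

The entries of $v(f)$ have distinct absolute values. So $|F|$ is at least the order of the underlying permutation, which is uniformly random. Erdős and Turán [6] proved that this order is $\exp((1/2+o(1))\ln^2n)$ with probability $1-o(1)$. □

### 2.4 Hill Climbers and the (1+1) EA

Standard local search makes moves too small for Theorem 1. We show that it has small redundancy, so that Theorem 3 applies.

**DEFINITION 5.** *A* trajectory algorithm *runs in rounds, beginning with a restart round. A* restart round *evaluates one uniformly random unevaluated point. A* mutation round *evaluates one or more offspring of the current parent, each redrawn until it is unevaluated. One point of each round becomes the parent of the next round.*

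*Mutation is either always a flip of one uniformly random bit, or always bitwise mutation at rate $1/n$. The type and length of a round, and the position in it of the next parent, may depend on the values seen and on private coins. With one-bit mutation they may also depend on how many unevaluated neighbors the parents so far had when their rounds began. They do not otherwise depend on the points.*

This covers random search without replacement. It covers first-improvement, best-first and worst-first local search, with restarts and a fresh random scan order at each parent. It also covers the $(1+1)$, $(1+\lambda)$ and $(1,\lambda)$ EAs, except that a $(1+\lambda)$ or $(1,\lambda)$ generation consists of $\lambda$ new points. All of these are taken in non-repeating form: they never move to a point from an earlier round.

We need a standard triangularity argument.

**LEMMA 4.** *Distinct sets whose pairwise intersections have size less than $e$ are $e$-independent.*

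**PROOF.** List the sets by increasing size. For a set $I$, take the monomial on $e$ of its elements, or on all of $I$ if $|I|<e$. This monomial is 1 at $I$ and 0 at every earlier set. □

**LEMMA 5.** *Let $c\ge1$ be a fixed integer, $m\le n^c$ and $k\ge18c+6$. Every trajectory algorithm is unbiased and has redundancy $O(1/n)$.*

**PROOF.** The first point is uniform and all the rules commute with $\Gamma$, so the algorithm is unbiased.

Fix the fed sequence $y$ and the private coins. Put $j=3c+1$ and $J=3j$. Let $H_s$ be the history before round $s$. It determines the type and length of round $s$, and the position of the next parent. Give round 1 the formal parent $0\cdots0$. The *mask* of a point is its exclusive-or with the parent of its round.

With one-bit mutation, stop the run before any round whose parent has more than $n/2$ evaluated neighbors. We will show that this is unlikely to happen.

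*Step 1: the law of a mask.* Let $\mu$ be the law of a mutation mask conditioned to be nonempty. Let $\nu$ be the equal mixture of $\mu$ and the uniform law. Given $H_s$, the mask at a given position in round $s$ equals any $z$ with probability at most $C\nu(z)$, where $C$ depends only on $c$. There are three cases.

- A restart point is uniform over at least $2^n-m$ points.
- A one-bit offspring at a given position is uniform over at least $n/2$ neighbors.
- Bitwise mutation flips exactly $c+1$ bits with probability bounded below, and $\binom n{c+1}\ge2m$ for large $n$. So it gives a new point with probability bounded below. Even given all earlier points, the mask equals $z$ with probability $O(\mu(z))$.

Let $x$ be the point at a given position in round $s$, where the position may depend on $H_s$. Put $b_0=x$, and let $b_\ell$ be the parent of round $s-\ell+1$ for $1\le\ell\le s$. Let $\nu_\ell$ be the law of the exclusive-or of $\ell$ independent samples from $\nu$. Applying the bound round by round gives
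$$\Pr[x\text{ exists and }x\oplus b_\ell=z\mid H_{s-\ell+1}]\le C^\ell\nu_\ell(z).\tag{3}$$

*Step 2: sums of masks.* Let $\ell\le J$. The law $\nu_\ell$ is permutation-invariant. If any summand is uniform, so is the sum. Otherwise all summands have size at most $\ln n$, except with probability $n^{-\omega(1)}$. Hence $\nu_\ell(|z|>n-j)=n^{-\omega(1)}$. By Lemma 2(b), for any point $b$ and set $Z$,
$$\nu_\ell\big(|z|\ge j,\ b\oplus z\in\mathrm{cl}_j(Z)\big)\le|Z|\Big/\binom nj+n^{-\omega(1)}.\tag{4}$$
We also have
$$\nu_J(|z|<j)\le n^{-j+o(1)}.\tag{5}$$

To prove (5), it suffices to treat $J$ mutation masks with given sizes between 1 and $\ln n$. Reveal their coordinates one at a time. There are $R$ draws, where $J\le R\le J\ln n$. If the sum has weight less than $j$, then fewer than $j$ coordinates are drawn exactly once. So at least $(R-j)/2\ge j$ draws repeat an earlier coordinate. This has probability at most $\binom Rj(R/(n-R))^j=n^{-j+o(1)}$.

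*Step 3: four likely events.* There are at most $m^2$ choices of a round and a position.

(E1) Every point $x$ in a round $s\ge J$ has $d(x,b_J)\ge j$. By (3) and (5), this fails with probability at most $m^2n^{-j+o(1)}$.

(E2) Whenever $x$ is in round $s$, $\ell\le\min(J,s)$ and $d(x,b_\ell)\ge j$, the point $x$ is outside the degree-$j$ closure of the points evaluated before round $s-\ell+1$. By (3) and (4), this fails with probability $O(m^3n^{-j})$.

(E3) The masks of any two mutation offspring share fewer than $j$ coordinates. This is automatic for one-bit mutation. For bitwise mutation, all masks have size at most $\ln n$ except with probability $n^{-\omega(1)}$. By Step 1, a later mask contains $j$ coordinates of a given earlier mask of that size with probability $O((\ln n/n)^j)$. So (E3) fails with probability at most $m^2n^{-j+o(1)}$.

(E4) The run is not stopped. This concerns only one-bit mutation. Let $x$ be the parent selected in round $s$. Each of the last $J$ rounds contains at most two neighbors of $x$, since two distinct points have at most two common neighbors. The points of earlier rounds have at most $nm$ neighbors in all. By (3), (4) and (5), $x$ is one of them with probability $O(nm\,n^{-j})$. Summing over $s$, (E4) fails with probability $O(m^2n^{1-j})$.

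Since $j=3c+1$, all four events hold with probability $1-O(1/n)$. Assume that they do.

*Step 4: separating a point from the earlier ones.* Fix a point $x$ in round $s$. Let $\ell\le s$ be least with $d(x,b_\ell)\ge j$. By (E1), $\ell\le J$. If there is no such index, put $\ell=s+1$. Split the other points of rounds $1,\dots,s$ into three sets. The first two are empty when $\ell=s+1$.

Let $Z_1$ contain the points evaluated before round $s-\ell+1$. By (E2), $x\notin\mathrm{cl}_j(Z_1)$.

Let $Z_2$ contain the points of round $s-\ell+1$ other than $b_{\ell-1}$. It is empty for a restart round. Otherwise translate by $b_\ell$, so that the points of $Z_2$ become their masks. The translate of $x$ differs from the mask of $b_{\ell-1}$ in fewer than $j$ coordinates. By (E3), all pairwise intersections among these translates have size less than $2j$. Lemma 4 gives $x\notin\mathrm{cl}_{2j}(Z_2)$.

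Let $Z_3$ contain the remaining points, and translate by $x$. Each point of $Z_3\cup\{x\}$ is one of $b_0,\dots,b_{\ell-1}$, or a mutation offspring of one of them. In the first case its translate has size less than $j$. In the second case its translate is contained in its mask together with fewer than $j$ further coordinates. By (E3), all pairwise intersections have size less than $3j$. Lemma 4 gives $x\notin\mathrm{cl}_{3j}(Z_3)$.

We now have polynomials of degrees at most $j$, $2j$ and $3j$ that vanish on $Z_1$, $Z_2$ and $Z_3$ respectively, and are nonzero at $x$. Their product has degree at most $6j\le k$. It vanishes at every point evaluated before $x$, but not at $x$. Hence the sample is $k$-independent. □

**THEOREM 5.** *Let $c\ge1$ be a fixed integer, $m\le n^c$ and $k\ge18c+6$. For any $r$ trajectory algorithms and any $f:X\to\mathbb R$, with probability $1-O(1/n)$, $f$ has $2r-2$ companions in $\mathcal M_k$.*

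**PROOF.** Combine Lemma 5 and Theorem 3, noting that $m^2/n^{k-1}\le1/n$ and that $rm<D$ for large $n$. □

### 2.5 Preserving the Optimum

A companion might have a much higher optimum than the benchmark. Equal traces would then represent unequal success. Wider clauses remove this objection.

**THEOREM 6.** *In Theorems 1, 3 and 5, with the same probability bounds, the companions can instead be chosen in $\mathcal M_{2k+1}$ so that each has maximum value $\max f$.*

**PROOF.** Each companion is specified by values on a $k$-independent set of fewer than $D$ points, and all these values are at most $\max f$. Add one point outside the closure of this set and give it the value $\max f$. Call the enlarged set $S$. It is still $k$-independent, and $S\ne X$ for $n>k$.

Choose $h\in\mathcal M_k$ with the specified values. For each $a\in S$, choose $\delta_a\in\mathcal M_k$ equal to 1 at $a$ and 0 on the rest of $S$. Put
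$$Q(x)=\Big(1-\sum_{a\in S}\delta_a(x)\Big)^2+\sum_{a\in S}\delta_a(x)^2\,d(x,a).$$
The distance $d(x,a)$ has degree one in $x$, so $Q\in\mathcal M_{2k+1}$. Clearly $Q=0$ on $S$. Outside $S$, either some $\delta_a(x)$ is nonzero or the first term equals 1, so $Q>0$.

For every sufficiently large $\lambda$, the function $h-\lambda Q$ has the specified values on $S$ and is below $\max f$ elsewhere. Varying $\lambda$ makes the companions distinct from each other and from $f$. □

On these focused sets the algorithms also tie in their distance from the optimal value at every step, and in the number of instances solved by every step.

## 3. DISCUSSION AND CONCLUSIONS

Bounded clause width does not protect a comparison of algorithms from Focused No Free Lunch. Under the conditions of Theorem 1, the outcome of an experiment with two algorithms is exactly reversed on one weighted MAX-$k$-SAT instance. This remains true until the two runs together have used almost as many evaluations as the class has parameters.

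The results extend to larger experiments. For a fixed suite of benchmarks, take the union of the focused sets, which Lemma 1 lets us choose to be disjoint. Several runs of a mutation algorithm form one longer mutation algorithm. So, within the total budget, a single companion reverses all the repetitions of a two-algorithm experiment, and with them any statistical test based on the traces.

The dependence on seeds cannot be removed. Let $g\in\mathcal M_k$ be nonconstant and $n>2k$. The first two points of a one-bit hill climber satisfy
$$\mathbb E\,(g(x_1)-g(x_2))^2=\sum_I\frac{4|I|}n\,\hat g(I)^2\le\frac{4k}n\operatorname{Var}g<2\operatorname{Var}g,$$
where $\hat g(I)$ are the Walsh coefficients. Random search gives $2\operatorname{Var}g$. So if traces are also averaged over seeds, these two algorithms have the same trace distribution only over sets of constant functions. The correlation that local search exploits is real, and our companions need not resemble typical instances.

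Three questions remain. Our companions are weighted, and we do not know whether unweighted formulas of polynomial size would suffice. The critical exponent for unbiased non-redundant algorithms lies between $(k-1)/2$ and $\lceil k/2\rceil$. Finally, the width $18c+6$ in Theorem 5 has not been optimized, and the corresponding budget for one-bit hill climbers on MAX-3-SAT is undetermined.
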